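# Parallel Algorithms without Approximation: Exact b-Edge Cover in Bipartite Graphs with Bounded Demands and Exponential Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel algorithms for minimum weight b-EDGE COVER give up optimality to gain concurrency, and their depth has been analyzed for random edge weights. We show that random weights can make this sacrifice unnecessary. Take any bipartite graph with $n$ vertices and $m$ edges, demands bounded by a constant, and independent exponential edge weights of mean one. With high probability, our algorithm computes the exact optimum with $O(m+n\,\mathrm{polylog}\,n)$ work and polylogarithmic depth. Nothing is assumed about degrees, girth, or expansion. The algorithm subsidizes every edge and then withdraws the subsidy in small steps. We prove that each step splits into independent problems of polylogarithmic size. The main tool is a representation of optimal augmenting paths as loop-erased random walks. For graphs that need not be bipartite we prove a locality result: with demands at most one and uniform or exponential weights, the exact optimum is computed with high probability in $O(\log^2 n)$ rounds of the LOCAL model.**

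***Keywords*—b-EDGE COVER; b-MATCHING; Exact Algorithms; Parallel Algorithms; Random Weights.**

## I. INTRODUCTION

In the b-EDGE COVER problem each vertex $v$ of a weighted graph has a demand $b(v)$, and we seek the lightest edge set containing at least $b(v)$ edges at every $v$. Khan, Pothen and Ferdous [11] use this problem to illustrate a design principle: since exact algorithms offer little concurrency, replace them by approximation algorithms. Their MCE algorithm complements a greedy matching and has approximation ratio 2. They study its depth on an arbitrary graph with random edge weights, building on the theorem of Blelloch, Fineman and Shun [3] that greedy matching is parallel on average. Their experiments use demands of at most ten.

We ask whether approximation is needed at all once the weights are random and the demands are small. A greedy decision depends only on edges that come earlier in the order. An optimal decision depends on alternating paths, which can cross the entire graph. It is therefore not clear that the optimum should be parallel on average too.

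Our main result, Theorem 6.1, shows that it is, in bipartite graphs with exponential weights. For each constant bound on the demands, the SUBSIDY algorithm finds the exact optimum with high probability, in polylogarithmic depth and $O(m+n\,\mathrm{polylog}\,n)$ work. An adversary may choose the bipartite graph and the demands, and only the weights are random. We know of no earlier exact algorithm with near-linear work and polylogarithmic depth in this setting, even for $b\equiv 1$.

The proof has two parts. First, raising one demand changes the optimum along a path of polylogarithmic length. This is delicate when adjacent vertices have very different degrees, since they then use weights of very different sizes. Second, the edges on which the optimum is nearly indifferent form small components. The first fact lets us locate the edges that can change in one step of the algorithm, and the second lets us reoptimize them independently.

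The MCE algorithm sees only the order of the weights, so uniform and exponential weights are equivalent for it. Our main proof does use the exponential law. A second result, Theorem 7.3, covers both laws and all graphs, for demands at most one. It shows that the status of an edge is determined with high probability within distance $O(\log^2 n)$, but it does not bound the work.

Section II reviews earlier work and fixes notation. Section III presents the algorithm. Sections IV and V bound the paths and the components, and Section VI derives the depth and work. Section VII treats general graphs, and Section VIII lists open questions.

## II. BACKGROUND

### A. Earlier work

A bipartite b-EDGE COVER is a minimum cost flow. For polynomially bounded integer weights, such flows can be computed in $m^{1+o(1)}$ serial time [6], or with $\tilde O(m+n^{1.5})$ work and $\tilde O(\sqrt n)$ depth [4]. Matching is in RNC [15], and bipartite matching is now known to be in NC [5], but these algebraic algorithms do far more than linear work. Huang and Pettie [10] give a serial $(1+\epsilon)$-approximation for b-EDGE COVER that takes linear time for fixed $\epsilon$.

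For random weights, Hessler and Wästlund [9] determined the limiting weight of an optimal edge cover in complete and complete bipartite graphs. Khandwawala and Sundaresan [12] showed that belief propagation is asymptotically optimal on the complete graph. Gamarnik, Goldberg and Weber [8] derive local approximation algorithms from correlation decay. For maximum weight matching with exponential weights, Lam and Sen [14] prove exponential decay on locally tree-like graphs of bounded degree, and polynomial decay on graphs of degree at most three. Krishnan and Ray [13] treat lattices. Correlation decay alone does not give a work-efficient exact algorithm, since a ball of logarithmic radius may be the whole graph.

We borrow several ideas. Conditioning a random linear program on its optimal basis goes back to Karp and to Dyer, Frieze and McDiarmid [7]. We use Wilson's theorem on random spanning trees [17] and Gaussian quadrature [16]. The rarity of near-ties underlies the isolation lemma [15] and the work of Beier and Vöcking [2]. Solving small leftover components separately is an idea of Beck [1].

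### B. Notation

Graphs are simple, and $0\le b(v)\le\min\{\beta,\deg(v)\}$ for a constant $\beta$. Implied constants may depend on $\beta$, and $n$ is assumed large. Following [11], a vertex is *saturated* by a cover if it has exactly $b(v)$ cover edges, and *super-saturated* if it has more. To *switch* a set of edges is to take its symmetric difference with the cover.

Weights are *generic* if distinct edge sets have distinct weights. This holds almost surely for our random weights, also after a fixed number is subtracted from each, and we assume it throughout. The unique optimal cover is $C(b)$. The *gap* of an edge $e$ is the least excess weight of a cover that disagrees with $C(b)$ on $e$. It is infinite if there is no such cover. The vector $b+1_v$ raises the demand of $v$ by one.

Put $\lambda=\ln^4 n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^{O(1)}e^{-\lambda}$.

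### C. The residual digraph

Let $G$ have sides $X$ and $Z$ and weights $\omega$, possibly negative. The residual digraph of a cover $C$ has an extra node $s$ and the following arcs, for $x\in X$ and $z\in Z$:

- $x\to z$ of cost $\omega_{xz}$ for each edge $xz\notin C$;
- $z\to x$ of cost $-\omega_{xz}$ for each edge $xz\in C$;
- $s\to x$ and $z\to s$ of cost zero;
- $x\to s$ and $s\to z$ of cost zero, for super-saturated $x$ and $z$ respectively.

We use two standard consequences of flow decomposition.

**(R1)** If $C'$ is another cover, then $C\oplus C'$ splits into the edge sets of simple residual cycles. Switching any one of them, in $C$ or in $C'$, gives a cover. A cycle changes the number of cover edges by at most one, and by zero if it avoids $s$. In particular, $C$ is optimal exactly when there is no negative cycle.

**(R2)** If $C=C(b)$ and $b(x)<\deg(x)$, then $C(b+1_x)$ is obtained by switching the shortest path from $x$ to $s$. The same holds for $z$ and the shortest path from $s$ to $z$.

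We write $d(\cdot,\cdot)$ for residual distance.

## III. A NEW EXACT ALGORITHM

### A. Withdrawing a subsidy

We subtract a subsidy $t$ from every weight. When $t$ exceeds all weights, the optimal cover contains every edge. The algorithm lowers $t$ to zero while maintaining an optimal cover. Its step parameter $\delta=1/\mathrm{polylog}\,n$ is fixed in Section VI.

Let $\mu(v)$ be the weight of the $(b(v)+1)$-th lightest edge at $v$, with $\mu(v)=\infty$ if $b(v)=\deg(v)$.

**Algorithm 1** SUBSIDY$(G,w,b)$

1. If some weight exceeds $\lambda$, report failure.
2. Let $E'=\{uv: w_{uv}\le\mu(u)+\mu(v)\}$, and work in $G'=(V,E')$. Set $t=\lambda$ and $C=E'$.
3. While $t>0$, perform the following phase.
   - a) Set $t'=\max\{0,\ t-\delta\max\{t,1/n\}\}$.
   - b) Compute $d(s,\cdot)$ and $d(\cdot,s)$ for the weights $w-t$ by parallel Bellman–Ford.
   - c) Mark an edge $e$ with residual arc $u\to v$ *active* if $w_e>t'$ and $d(s,u)+\mathrm{cost}(u\to v)+d(v,s)\le t-t'$.
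   - d) Freeze the status of every inactive edge. Let $b'(v)$ be the demand not met by frozen cover edges.
   - e) Link active edges that share a vertex with $b'(v)>0$, and call the resulting components *blocks*.
   - f) For all blocks in parallel, find the optimal $b'$-cover under $w-t'$ by a serial algorithm, and update $C$. Set $t=t'$.
4. Return $C$.

### B. Correctness

**Lemma 3.1:** Let $t\ge0$, and let $b^*$ be $b$ or a feasible $b+1_v$. Under $w-t$, the optimal $b^*$-cover of $G$ is the optimal $b^*$-cover of $G'$ together with $\{e\notin E':w_e<t\}$.

*Proof:* Let $e=uu'\notin E'$. The $b(u)+1$ lightest edges at $u$ belong to $E'$ and are lighter than $e$, and likewise at $u'$.

If $w_e<t$, these edges and $e$ have negative weight, so they belong to the optimum. The demands of $u$ and $u'$ are then met within $E'$.

If $w_e>t$, then $w_e-t>(\mu(u)-t)^++(\mu(u')-t)^+$. A cover containing $e$ is improved by dropping $e$ and adding one of these light edges at each endpoint that becomes deficient. Hence $e$ is not in the optimum. ■

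**Lemma 3.2:** After each phase, $C$ is the optimal cover of $G'$ under the current weights. The returned cover is the optimum of $G$.

*Proof:* This holds initially. Let $C$ and $C'$ be optimal for $t$ and $t'$, and decompose $C\oplus C'$ by (R1). Each cycle has positive cost under $w-t$ and negative cost under $w-t'$. It must therefore change the number of cover edges. So it passes through $s$, and its cost under $w-t$ is at most $t-t'$.

Edges with $w_e<t'$ lie in both covers. Thus every edge of $C\oplus C'$ is active. Different blocks share no remaining constraint, so step (f) finds $C'$. The last assertion is Lemma 3.1 with $t=0$. ■

**Lemma 3.3:** An active edge has gap at most $2(t-t')$ in $G$ under the weights $w-t'$.

*Proof:* The arc of an active edge $e$ lies on a closed walk of cost at most $t-t'$. There are no negative cycles, so it lies on a simple cycle of at most this cost. By Lemma 3.1, the gap of $e$ in $G$ under $w-t$ is at most $t-t'$.

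For a subsidy $r$, let $g(r)$ be the least weight of a cover containing $e$ minus the least weight of a cover omitting $e$. The gap is $|g(r)|$, and $g$ is continuous and piecewise linear. For all but finitely many $r$ the weights are generic. The two minimizers then differ by a single cycle, because a cycle avoiding $e$ could be switched in either one and would improve one of them. Their sizes differ by at most one, so $|g'(r)|\le1$. ■

## IV. BOUNDS ON PATH LENGTHS

**Theorem 4.1:** There is $L=\lambda^{O(1)}$ with the following property. Let $G$ be bipartite with at most $n$ vertices and independent $\mathrm{Exp}(1)$ weights, let $b\le\beta$, and let $b(v)<\deg(v)$. Then w.o.p. $|C(b)\oplus C(b+1_v)|\le L$.

Edges at a vertex with $b(u)=\deg(u)$ belong to every cover. Delete all such vertices, lower their neighbors' demands accordingly (not below zero), and delete isolated vertices. Either the two demand vectors now coincide, or they still differ by $1_v$. We may therefore assume that
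$$k_u:=\deg(u)-b(u)\ge1\quad\text{for all }u.$$
By symmetry let $v\in X$, and write $C=C(b)$. By (R2), we must bound the shortest path from $v$ to $s$.

Define the prices $y_x=d(x,s)$ and $y_z=-d(z,s)$. They are nonnegative, they vanish at super-saturated vertices, and they satisfy
$$w_{xz}\le y_x+y_z\ \ (xz\in C),\qquad w_{xz}\ge y_x+y_z\ \ (xz\notin C). \tag{1}$$
Let $\pi(u)$ be the node after $u$ on its shortest path to $s$. If $u$ is super-saturated, then $\pi(u)=s$.

### A. A random walk representation

The first lemma will let us replace the prices by values whose order of magnitude is fixed by the degrees.

**Lemma 4.2:** There are constants $0<c_1<c_2$ such that, for each integer $k\ge1$, some distribution of $y$ on $[c_1/k,c_2/k]$ gives $e^{-y}$ the same first $\beta$ moments as the exponential distribution of rate $k$ does.

*Proof:* For exponential $y$ of rate $k$, the variable $\xi=k(1-e^{-y})$ has density $(1-\xi/k)^{k-1}$ on $(0,k)$. Its Gaussian quadrature rule with $\beta+1$ nodes has positive weights, has its nodes in $(0,k)$, and is exact for polynomials of degree $\beta$ [16].

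The nodes are the zeros of a monic orthogonal polynomial, whose coefficients depend continuously on the moments. As $k\to\infty$, the moments tend to those of the density $e^{-\xi}$. The nodes thus tend to the zeros of a Laguerre polynomial, which are positive. Hence the values $ky=-k\ln(1-\xi/k)$ at the nodes are positive and finite for each $k$, and they have positive finite limits. ■

**Lemma 4.3:** Conditional on $C$, the shortest path from $v$ to $s$ is distributed as a mixture of loop-erased random walks stopped at $s$. Each chain in the mixture moves as follows.

1. A super-saturated vertex moves to $s$.
2. A saturated $x\in X$ moves along a uniformly chosen edge outside $C$.
3. A saturated $z\in Z$ with cover neighbors $x_1,\dots,x_{b(z)}$ moves to one of them or to $s$, with probabilities
$$p(z,x_i)=\Theta\Big(\frac1{1+\rho_i}\Big),\qquad p(z,s)=\Theta\Big(\prod_j\frac{\rho_j}{1+\rho_j}\Big). \tag{2}$$
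Here $\rho_i=0$ if $x_i$ is super-saturated, and $\rho_i=\Theta(k_z/k_{x_i})$ otherwise.

*Proof:* Fix a cover $C$ and an acyclic map $\pi$ that uses only the listed moves. Define $y$ by $y_u=0$ if $\pi(u)=s$, and by $y_u+y_{\pi(u)}=w_{u\pi(u)}$ otherwise. Then $C$ is optimal with shortest path tree $\pi$ exactly when $y\ge0$ and (1) holds. Indeed, these conditions say that all reduced costs are nonnegative and that the arcs of $\pi$ have reduced cost zero.

The change of variables from the weights of the tree edges to $y$ is triangular with unit diagonal. Integrate out the other weights subject to (1). An edge $xz\notin C$ contributes $e^{-y_x-y_z}$, whether as the density of a tree edge or as a tail probability. The product of these factors is $\prod_u e^{-k_uy_u}$. A cover edge contributes $e^{-y_x-y_z}$ if $\pi(z)=x$, and $1-e^{-y_x-y_z}$ otherwise.

Next integrate out each $y_z$ with $\pi(z)\ne s$. This gives
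$$\Pr(C,\pi)=\prod_{x\text{ saturated}}\frac1{k_x}\cdot\mathbb E\prod_{z}A_z(\pi(z)). \tag{3}$$
In this expectation the $y_x$ are independent, exponential of rate $k_x$ for saturated $x$, and zero for the other $x$. With $x_j$ ranging over the cover neighbors of $z$,
$$A_z(s)=\prod_j(1-e^{-y_{x_j}}),$$
$$A_z(x_i)=\int_0^\infty e^{-k_zy}\,e^{-y_{x_i}-y}\prod_{j\ne i}(1-e^{-y_{x_j}-y})\,dy.$$

For saturated $x$, the product inside the expectation in (3) is a polynomial of degree at most $b(x)\le\beta$ in $e^{-y_x}$. By Lemma 4.2 we may replace the law of $y_x$ by one on $[c_1/k_x,c_2/k_x]$, and (3) remains true for every $\pi$.

Fix values of these new variables. Normalize $A_z$ to transition probabilities $p(z,\cdot)$, and let $p(x,\cdot)$ be as in the statement. The weight of an acyclic $\pi$ is then proportional to $\prod_u p(u,\pi(u))$. Wilson's theorem [17] says that under this law the path from $v$ to $s$ is the loop erasure of the chain started at $v$.

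It remains to check (2). The new prices are at most $c_2$, so $A_z(s)=\Theta(\prod_j y_{x_j})$. Also
$$A_z(x_i)=\Theta\Big(\frac1{k_z}\prod_{j\ne i}\big(y_{x_j}+\tfrac1{k_z}\big)\Big).$$
For the upper bound use $1-e^{-y_{x_j}-y}\le(y_{x_j}+1/k_z)(1+k_zy)$. For the lower bound integrate over $1/k_z\le y\le2/k_z$.

Put $\rho_j=k_zy_{x_j}$ and divide by $\prod_j(y_{x_j}+1/k_z)$. We obtain the expressions in (2). Their sum lies between $1$ and $\beta+1$, so normalizing changes only the constants. ■

### B. The walk stops quickly

By (2), there is a constant $p_1\in(0,1]$ such that $p(z,x_i)\ge p_1$ whenever $\rho_i\le1$. Put $K=\lambda^{10/p_1}$. We make three definitions, which depend only on $G$, $b$ and $C$.

- A vertex $z\in Z$ is *steep* if it and all its cover neighbors are saturated, and one of those neighbors has $k_x\ge Kk_z$. We call such a neighbor a *hub* of $z$.
- A saturated $x\in X$ is *closed* if fewer than $k_x/\lambda$ of its $k_x$ edges outside $C$ lead to vertices that are not steep.
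- $\mathrm{Low}(x)$ is the set of neighbors $z$ of $x$ with $k_z\le k_x/\lambda^3$.

The walk is unlikely to stop at a steep vertex. We show that it cannot remain among steep and closed vertices for long, because there it drifts toward higher degrees.

**Lemma 4.4:** W.o.p., every saturated $x\in X$ has $y_x\le\lambda/k_x$ and $\sum_{z:\,xz\in E\setminus C}y_z\le\lambda$.

*Proof:* Fix $x$ and a set $S$ of $b(x)$ edges at $x$. There are $n^{O(1)}$ choices. Consider the event that $S$ is the set of cover edges at $x$. By (1), the other $k_x$ edges at $x$ then weigh at least $y_x$. They all exceed $\lambda/k_x$ with probability $e^{-\lambda}$, which proves the first claim.

Let $G_S$ be $G$ without those $k_x$ edges, and condition on its weights. On our event, $C$ is the optimum of $G_S$. Let $-\theta_z\le0$ be the distance from $z$ to $\{x,s\}$ in the residual digraph of that optimum in $G_S$. The conditioning determines $\theta_z$.

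Stop the shortest path from $z$ to $s$ in $G$ when it first meets $\{x,s\}$. It has used no deleted edge, and the discarded part has nonnegative cost. Hence $\theta_z\ge y_z$. Moreover, the path defining $\theta_z$ can be closed by the arc $x\to z$, preceded by $s\to x$ if necessary. Optimality gives $w_{xz}\ge\theta_z$ for every deleted edge $xz$. This has conditional probability $\exp(-\sum\theta_z)$, which is below $e^{-\lambda}$ if $\sum\theta_z>\lambda$. ■

**Lemma 4.5:** W.o.p., every closed vertex $x$ has $|\mathrm{Low}(x)|=O(k_x/\lambda)$.

*Proof:* Call $z\in Z$ *heavy* if all its edges weigh at least $2/k_z$. These events are independent. Since $\deg(z)\le(\beta+1)k_z$, each has probability at least $p_0=e^{-2(\beta+1)}$. By the Chernoff bound, w.o.p. every set $\mathrm{Low}(x)$ contains at least $p_0|\mathrm{Low}(x)|/2-8\lambda$ heavy vertices. Assume this and the conclusion of Lemma 4.4.

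If $z$ is steep and heavy, then (1), applied to the edge to its hub, gives $y_z\ge2/k_z-\lambda/(Kk_z)\ge1/k_z$. Thus at most $k_x/\lambda^2$ steep heavy vertices of $\mathrm{Low}(x)$ are joined to a saturated $x$ by edges outside $C$. For closed $x$ we obtain
$$p_0|\mathrm{Low}(x)|/2-8\lambda\le k_x/\lambda^2+k_x/\lambda+\beta.$$
If $\mathrm{Low}(x)$ is nonempty then $k_x\ge\lambda^3$, and the claim follows. ■

*Proof of Theorem 4.1:* The conclusion of Lemma 4.5 is a property of $C$. Condition on a cover with this property, and fix a chain from Lemma 4.3.

Call a vertex an *exit* if it is neither steep nor closed. By (2), the walk goes from an exit in $Z$ to $s$ within two steps with probability $\Omega(K^{-\beta})$. Hence it goes from any exit to $s$ within three steps with probability $\Omega(K^{-\beta}/\lambda)$.

Start in $Z$ and follow the walk for $J=\lceil\ln n\rceil$ double steps $z\to x\to z'$, stopping early at $s$ or at an exit. Call a double step *bad* if $k_x<k_z/\lambda$ or $z'\in\mathrm{Low}(x)$. Given the past, a double step is bad with probability $O(1/\lambda)$, by (2) and Lemma 4.5. Its first move goes to a hub with probability at least $p_1$.

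Thus the walk completes all $J$ double steps with a bad step, or with fewer than $p_1J/2$ hub moves, with probability $o(1)$. If it completed them in any other way, the value of $k$ would have grown by a factor of at least
$$K^{p_1J/2}\lambda^{-4J}=\lambda^J>n,$$
which is impossible.

So from any vertex the walk reaches $s$ within $2J+4$ steps with probability $\Omega(K^{-\beta}/\lambda)$. For a suitable $L=O(J\lambda^2K^\beta)$, it lasts more than $L$ steps with probability at most $e^{-\lambda}$. Erasing loops only shortens it. ■

## V. BOUNDS ON BLOCK SIZES

One edge has gap at most $\gamma$ with probability at most $2\gamma$. These events are strongly dependent, since one nearly tied path gives a small gap to all its edges. We therefore explore one whole path at a time.

**Theorem 5.1:** Let $G$ be bipartite with at most $n$ vertices and independent $\mathrm{Exp}(1)$ weights, and let $b\le\beta$. Suppose that every vertex of positive demand has degree at most $D$, where $1\le D\le n^2$. Let $\gamma\le1/(L\lambda^3D)$. Link edges of gap at most $\gamma$ that share a vertex of positive demand. With probability $1-n^{-\omega(1)}$, every resulting component has at most $L^2\lambda^4$ edges.

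*Proof:* For an edge $e=uv$ of finite gap, let $W(e)$ be the symmetric difference of the best cover omitting $e$ and the best cover containing $e$. Apart from $e$, these are the optimal covers of $G-e$ for the demands $b$ and $(b-1_u-1_v)^+$. Two applications of Theorem 4.1 give $|W(e)|\le2L+1$ w.o.p.

Split each vertex of demand zero into leaves of demand zero. This changes no cover, and all degrees are now at most $D$. Put $\tau=1/(8D)$, call an edge *tiny* if $w_e\le\tau$, and put $\phi(e)=1+1/\max\{w_e,\tau\}$. W.o.p. the following *good event* holds:

1. Every $W(e)$ has at most $2L+1$ edges.
2. Every component of tiny edges has at most $2\lambda$ vertices.
3. At every vertex $u$, $\sum_{e\ni u}\phi(e)\le9D\lambda$.

For item 2, at most $(eD)^j$ trees with $j$ edges contain a given vertex, and each consists of tiny edges with probability at most $\tau^j$. For item 3, apply the Chernoff bound to the variables $\tau/\max\{w_e,\tau\}\in[0,1]$, whose sum at $u$ has mean $O(\log n)$.

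Fix a vertex $v_0$. For a sequence $\sigma=(e_1,\dots,e_j)$ of edges of finite gap, let $W(\sigma)=\bigcup_iW(e_i)$. Let $Y(\sigma)$ consist of $v_0$, the vertices of $W(\sigma)$, and all vertices reachable from these by tiny edges. A *candidate* for $\sigma$ is an edge outside $W(\sigma)$ with an endpoint in $Y(\sigma)$. Call $\sigma$ a *chain* if each $e_i$ is a candidate for $(e_1,\dots,e_{i-1})$, is not tiny, and has gap at most $\gamma$.

Fix $\sigma$ and $e$, and let $\mathcal A$ be the event that $\sigma$ is a chain and $e$ is a candidate for it. We claim that
$$\Pr[(\sigma,e)\text{ is a chain}]\le2\gamma\,\mathbb E[\phi(e)\mathbf 1_{\mathcal A}]. \tag{4}$$

Condition on all weights except $w_e$. There is a threshold $\theta$ such that $e$ is in the optimum exactly when $w_e<\theta$, and the gap of $e$ is $|w_e-\theta|$.

Suppose that $(\sigma,e)$ is a chain, and move $w_e$ away from $\theta$. The optimum $C$ and the covers $C\oplus W(e_i)$ all agree on $e$. Covers that disagree with them on $e$ only become worse in comparison. Thus $C$, the sets $W(e_i)$, and the gaps of the $e_i$ do not change. Since $e$ was not tiny, the sets $Y$ can only grow. Hence $\mathcal A$ continues to hold.

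Consider the values of $w_e$ for which $(\sigma,e)$ is a chain.

- If some lie above $\theta$, let $a$ be their infimum. They have probability at most $\gamma e^{-a}$. Since $\mathcal A$ holds on $(a,\infty)$, this is at most $\gamma\Pr[\mathcal A]$.
- If some lie below $\theta$, let $a>\tau$ be their supremum. They lie in $[a-\gamma,a]$, so they have probability at most $2\gamma e^{-a}$. Since $\mathcal A$ holds on $(0,a)$, we have $\mathbb E[\mathbf 1_{\mathcal A}/\max\{w_e,\tau\}]\ge e^{-a}$.

Adding the two cases proves (4).

Let $N_j$ count the chains of length $j$, and put $j_0=\lceil\ln^2n\rceil$. On the good event, a chain of length at most $j_0$ has $|Y(\sigma)|\le14j_0L\lambda$. The sum of $2\gamma\phi(e)$ over its candidates is then at most $252j_0/\lambda\le1/2$. In all cases $2\gamma\phi(e)\le1$. Summing (4) gives
$$\mathbb EN_{j+1}\le\tfrac12\mathbb EN_j+m^{j_0}n^{O(1)}e^{-\lambda}\qquad(j<j_0).$$
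Since $N_0=1$ and $m^{j_0}=e^{O(\ln^3n)}$, we get $\mathbb EN_{j_0}=n^{-\omega(1)}$.

Suppose that the good event holds and $N_{j_0}=0$, and take a chain $\sigma$ that cannot be extended. An edge of gap at most $\gamma$ that meets $Y(\sigma)$ is tiny or belongs to $W(\sigma)$, so both its endpoints lie in $Y(\sigma)$. The component at $v_0$ therefore has at most $14j_0L\lambda\le L\lambda^2$ vertices. A union bound over $v_0$ completes the proof. ■

## VI. PARALLEL DEPTH AND WORK

We use a CREW PRAM with unit-cost arithmetic and comparisons on weights. The algorithm is deterministic.

**Theorem 6.1:** For every $\beta$ there is a constant $c$ with the following property. Let $G$ be any bipartite graph, let $b\le\beta$ be any feasible demands, and let the weights be independent $\mathrm{Exp}(1)$ variables. With probability $1-n^{-\omega(1)}$, SUBSIDY with $\delta=1/(L\lambda^5)$ returns the minimum weight b-EDGE COVER in $O(\log^cn)$ depth and $O(m+n\log^cn)$ work.

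*Proof:* W.o.p. all weights are at most $\lambda$, and Lemma 3.2 then gives correctness. The subsidies form a fixed sequence of length $O(\delta^{-1}\log n)$.

*Pruning.* If $b(v)<\deg(v)$, then $\deg(v)-b(v)\ge\deg(v)/(\beta+1)$. A union bound over the $b(v)$ lightest edges shows that w.o.p.
$$\mu(v)\le(\beta+1)\lambda/\deg(v). \tag{5}$$
Each edge of $E'$ then has an endpoint $v$ for which $\deg(v)\le\beta$ or $w_e\le2(\beta+1)\lambda/\deg(v)$. The Chernoff bound gives $|E'|=O(n\lambda)$ w.o.p. We find $E'$ by $\beta+1$ minimum computations per vertex and a prefix sum, in $O(m+n)$ work and $O(\log n)$ depth.

*Subsidized instances.* Fix a subsidy $t$ in the sequence and condition on $F_t=\{e:w_e<t\}$. These edges belong to every optimal cover. The remaining problem has graph $G_t=G-F_t$ and demands $b_t(v)=(b(v)-\deg_{F_t}(v))^+$. By memorylessness, its weights $w-t$ are again independent $\mathrm{Exp}(1)$ variables. So Theorems 4.1 and 5.1 apply to it.

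*Distances.* Raising $b(v)$ by one raises $b_t(v)$ by zero or one. By Theorem 4.1, Lemma 3.1 and (R2), w.o.p. every shortest path from $X$ to $s$ in step (b) has at most $L+1$ arcs. (A vertex $x$ with $b(x)=\deg(x)$ has no outgoing arc.) A vertex of $Z$ needs at most one more arc, and paths from $s$ are symmetric. Bellman–Ford therefore converges in $O(L)$ rounds.

*Blocks.* A vertex with $b_{t'}(v)>0$ has $\mu(v)\ge t'$. By (5), or because $b(v)=\deg(v)$, its degree is at most
$$D=(\beta+1)\lambda/\max\{t',1/n\}.$$
By Lemma 3.3, active edges have gap at most $\gamma=2(t-t')$ in $G_{t'}$. Since $\max\{t',1/n\}\ge\frac12\max\{t,1/n\}$, we have
$$\gamma D\le4(\beta+1)\lambda\delta\le1/(L\lambda^3).$$
The edges of $F_{t'}$ are frozen in the cover, so $b'\le b_{t'}$. Each block thus lies in one component of Theorem 5.1 and has at most $L^2\lambda^4$ edges.

We identify the blocks by propagating minimum labels for that many rounds. Successive shortest paths solve each block in time polynomial in its size. A phase therefore takes $\lambda^{O(1)}$ depth and $n\lambda^{O(1)}$ work, and there are $\lambda^{O(1)}$ phases. ■

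The complementary relationship used in [11] transfers the result to matchings.

**Corollary 6.2:** For the same graphs and weights, the same bounds hold for computing an exact maximum weight b-MATCHING whenever $0\le\deg(v)-b(v)\le\beta$ for all $v$. The capacities $b(v)$ themselves may be unbounded.

*Proof:* Complement the optimal cover for the demands $\deg(v)-b(v)$. ■

## VII. LOCALITY IN GENERAL GRAPHS

In this section $G$ is any graph, the demands are 0 or 1, and the weights are independent and either all $\mathrm{Exp}(1)$ or all uniform on $[0,1]$.

Fix $r$ with $b(r)=1$, and put $P=C(b-1_r)$ and $Q=C(b)$. Suppose that $P\ne Q$, so that $P$ leaves $r$ uncovered. Decompose $P\oplus Q$ into alternating trails by pairing as many edges as possible at each vertex. A trail that does not contain all the $Q$-edges at $r$ could be switched in either cover, and would improve one of them. So there is just one trail $r=v_0,v_1,\dots,v_\ell$, with edges $e_i=v_{i-1}v_i$. We call $v_\ell$ its *end*.

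Put $q_\ell=0$ and $q_{i-1}=w(e_i)-q_i$, so that $q_0=w(Q)-w(P)>0$. For $0<i<\ell$, take whichever of $P$ and $Q$ contains $e_i$, and switch $e_{i+1},\dots,e_\ell$. The result $H_i$ meets the same demands, contains both $e_i$ and $e_{i+1}$, and weighs $q_i$ more. Hence $q_i>0$.

If $v_i\notin\{r,v_\ell\}$, then $v_i$ has degree one in both covers. Otherwise it would be super-saturated in both, and the same switch would improve the other cover by $q_i$.

Let $\epsilon$ be an inverse polynomial in $n$. Call the weights *regular* if they lie in $[16\epsilon,M]$, where $M=n$ for exponential weights and $M=1-\epsilon$ for uniform weights. For $0<i<\ell$, call $v_i$ a *valley* if
$$q_i+\epsilon\le2\min\{q_{i-1}+\epsilon,\ q_{i+1}+\epsilon\}.$$
For regular weights this implies
$$q_i+\epsilon\le\tfrac34\min\{w(e_i),w(e_{i+1})\}. \tag{6}$$

**Lemma 7.1:** For every vertex $z\ne r$,
$$\Pr[\text{the weights are regular and }z\text{ is a valley}]\le13\Pr[z\text{ is the end}].$$

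*Proof:* It suffices to prove the bound with 12 in place of 13 for valleys other than the end.

Fix a nonnegative multiple $h$ of $\epsilon$. Consider two problems over $(b-1_r)$-covers, in which leaving $r$ uncovered costs $h$ in Problem 1 and $h+\epsilon$ in Problem 2. Almost surely, their optima differ exactly when $h<w(Q)-w(P)<h+\epsilon$. The optima are then $P$ and $Q$.

Fix distinct edges $e,e'$ at $z$ with weights $a,a'$, and condition on all other weights. Classify covers by the patterns $00,10,01,11$ of their use of $e,e'$. Let $V^j_{\mathrm{pattern}}$ be the least cost of a pattern in Problem $j$, not counting $a$ and $a'$. Put
$$\alpha_j=V^j_{01}-V^j_{11},\qquad\alpha'_j=V^j_{10}-V^j_{11}.$$
Since $0\le V^2-V^1\le\epsilon$ for each feasible pattern, $|\alpha_1-\alpha_2|$ and $|\alpha'_1-\alpha'_2|$ are at most $\epsilon$.

Let $\mathcal V$ be the set of $(a,a')$ for which the weights are regular, the two optima differ, and $z$ is a valley other than the end, with $e\in P$ and $e'\in Q$. Assume that $\mathcal V$ is nonempty. On $\mathcal V$, pattern 10 is optimal in Problem 1 and pattern 01 in Problem 2. The cover $H_i$ has pattern 11 and is within $q_i+\epsilon$ of optimal in both. With (6) this gives
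$$\alpha_2-\alpha'_2\le a-a'\le\alpha_1-\alpha'_1,$$
$$0\le a'-\alpha'_1\le\tfrac34\min\{a,a'\},\qquad 0\le a-\alpha_2\le\tfrac34\min\{a,a'\}.$$
Consequently $\nu:=\min\{\alpha_1,\alpha_2,\alpha'_1,\alpha'_2\}\ge\min\{a,a'\}/4\ge4\epsilon$. The area of $\mathcal V$ is thus at most $3\nu\Delta$, where $\Delta=(\alpha_1-\alpha_2)+(\alpha'_2-\alpha'_1)$.

These statements are symmetric under exchanging both the problems and the edges, so assume that $\alpha_1-\alpha_2\ge\Delta/2$. The rectangle $\mathcal R=(\alpha_2,\alpha_1)\times(0,\nu/2)$ has area at least $\nu\Delta/4$. On $\mathcal R$ we have $a+a'<\alpha_2+\alpha'_1$, while on $\mathcal V$ we have $a+a'\ge\alpha_2+\alpha'_1$. In the uniform case $\mathcal R\subseteq[0,1]^2$, because $\alpha_1\le M+\epsilon$. Hence $\Pr[\mathcal V]\le12\Pr[\mathcal R]$ for both laws.

On $\mathcal R$, pattern 11 beats 10 and 01 in Problem 1, and pattern 01 beats 11 and 10 in Problem 2. Each winner costs less than the corresponding optimum at a point of $\mathcal V$, so it also beats pattern 00. The optimum of Problem 2 is the same cover as on $\mathcal V$, and its only edge at $z$ is $e'$.

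Thus on $\mathcal R$ the two optima have different degrees at $z$. So $z$ is the end, and these degrees are two and one. The weights determine $h$, and the two covers determine the ordered pair $(e,e')$. The events $\mathcal R$ for different triples $(h,e,e')$ are therefore disjoint. Summing over the triples proves the lemma. ■

**Lemma 7.2:** For each constant $c$, with probability at least $1-n^{-c}$ the set $P\oplus Q$ lies within distance $O(\log^2n)$ of $r$.

*Proof:* Take $\epsilon=n^{-c-3}$. The weights fail to be regular with probability $\eta=O(n^{-c-1})$. Put $J=\lceil\log_2(1+M/\epsilon)\rceil=O(\log n)$.

An interior index that is not a valley has a neighboring index at which $q+\epsilon$ is less than half as large. For regular weights $q+\epsilon\in[\epsilon,M+\epsilon]$, so every index $J<i<\ell-J$ is within $J$ of a valley. Hence a trail that reaches distance $\rho+2J+1$ from $r$, where $\rho\ge1$, has a valley at distance between $\rho$ and $\rho+2J$.

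Let $f(\rho)$ be the probability that $P\ne Q$ and the end is at distance at least $\rho$. Lemma 7.1 gives
$$f(\rho+2J+1)\le\Pr[\text{the trail reaches distance }\rho+2J+1]\le13\big(f(\rho)-f(\rho+2J+1)\big)+\eta.$$
By induction, $f(1+j(2J+1))\le(13/14)^j+\eta$. Take $j=O(\log n)$ and use the displayed bound once more. ■

In the LOCAL model, neighbors exchange messages of unrestricted size in synchronous rounds.

**Theorem 7.3:** Let $G$ be any graph with feasible demands in $\{0,1\}$ and independent weights that are all uniform on $[0,1]$ or all $\mathrm{Exp}(1)$. For each constant $c$, the minimum weight cover is computed in $O(\log^2n)$ rounds of the LOCAL model with probability at least $1-n^{-c}$.

*Proof:* Let $R$ be the radius in Lemma 7.2 for the constant $c+3$. Fix an edge $e$. Set to zero, one at a time, the demands of all vertices at distance more than $R$ from $e$. This sequence of instances does not depend on the weights, so each step changes the status of $e$ with probability at most $n^{-c-3}$.

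The optimum of the final instance depends only on the edges within distance $R+1$ of $e$. The endpoints of $e$ collect these edges and solve that instance. A union bound over the at most $mn$ steps proves the theorem. ■

Randomness is necessary here. On an even cycle with nearly equal weights, a small change to one weight decides which perfect matching is the optimal cover, so $\Omega(n)$ rounds are needed in the worst case.

## VIII. CONCLUSIONS

For bipartite graphs with bounded demands and exponential weights, the exact optimum can be computed with near-linear work and polylogarithmic depth. The exponent in Theorem 6.1 grows with $\beta$ and has not been optimized, and we make no claim about practical running times.

Three extensions of that theorem remain open: to non-bipartite graphs, to other weight distributions, and to demands that grow with $n$. Theorem 7.3 shows that, for demands at most one, neither odd cycles nor uniform weights destroy locality. A work-efficient algorithm for general graphs would also need a bound on the lengths of the trails and a replacement for the Bellman–Ford step.

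## REFERENCES

[1] J. Beck, *An algorithmic approach to the Lovász local lemma I*, Random Structures and Algorithms, 2 (1991).

[2] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM Journal on Computing, 35 (2006).

[3] G. E. Blelloch, J. T. Fineman, and J. Shun, *Greedy sequential maximal independent set and matching are parallel on average*, in SPAA, 2012.

[4] J. van den Brand, H. Gholizadeh, Y. Jiang, and T. de Vos, *Parallel minimum cost flow in near-linear work and square root depth for dense instances*, in SPAA, 2025.

[5] A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and T. Thierauf, *Bipartite matching is in NC*, preprint, 2026.

[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, in FOCS, 2022.

[7] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid, *On linear programs with random costs*, Mathematical Programming, 35 (1986).

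[8] D. Gamarnik, D. Goldberg, and T. Weber, *Correlation decay in random decision networks*, arXiv:0912.0338, 2009.

[9] M. Hessler and J. Wästlund, *Edge cover and polymatroid flow problems*, Electronic Journal of Probability, 15 (2010).

[10] D. Huang and S. Pettie, *Approximate generalized matching: f-matchings and f-edge covers*, Algorithmica, 84 (2022).

[11] A. Khan, A. Pothen, and S M Ferdous, *Parallel algorithms through approximation: b-edge cover*, in IPDPS, 2018.

[12] M. Khandwawala and R. Sundaresan, *Belief propagation for optimal edge cover in the random complete graph*, Annals of Applied Probability, 24 (2014).

[13] K. Krishnan and G. Ray, *Uniqueness and CLT for the ground state of the disordered monomer-dimer model on $\mathbb Z^d$*, preprint, 2024.

[14] W.-K. Lam and A. Sen, *Correlation decay for maximum weight matchings on sparse graphs*, arXiv:2511.18861, 2025.

[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987).

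[16] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975, Chapter III.

[17] D. B. Wilson, *Generating random spanning trees more quickly than the cover time*, in STOC, 1996.
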